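\documentclass[a4paper,notitlepage,amsmath,amssymb,aps,10pt,twocolumn,pre]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\bavg}[1]{\big\langle#1\big\rangle}
\newcommand{\Bavg}[1]{\Big\langle#1\Big\rangle}
\newcommand{\del}{\partial}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bn}{\boldsymbol{n}}

\begin{document}
\title{An elementary derivation of the information lost by time averaging binary sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time-averaged occupancy of $N$ independent binary sensors generally says less about a static random signal than their trajectory does. Hartich and Seifert found that, under local detailed balance, the loss tends at long times to the signal average of $\frac12\ln(4\alpha^2-4\alpha+2)$, where $\alpha$ describes how the signal is shared between the two transition rates. We give a short rigorous proof for every $N$, every signal with a probability density, and every bounded continuous $\alpha$. The formula is the logarithm of a ratio of two standard deviations, both of which follow from the normalization of the path weight. No eigenvalue, matrix inversion, central limit theorem or saddle point is needed. For Gaussian signals, we recover the same loss for the linear noise approximation, taking first the long time limit and then the weak signal limit.
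\end{abstract}

\maketitle

\section{Introduction}
Berg and Purcell \cite{berg77} asked how well a cell can infer a concentration from the fraction of time for which a receptor is occupied. Endres and Wingreen \cite{endr09} showed that the complete binding record halves the variance of the estimate. Hartich and Seifert \cite{hart16} traced this gain to the unequal effect of the signal on the two rates. Their main result, Eq.~\eqref{eq:main} below, gives the mutual information that time averaging loses at long times. To derive it, they differentiate the leading eigenvalue of a tilted generator twice and invert the resulting covariance matrix. They then replace the joint law of occupation time and jump number by a Gaussian and integrate out the signal by a saddle point approximation. The last two steps come without error bounds.

Later work has compared the estimation errors of the two strategies for receptors with many states \cite{harv20} and their information rates for time-varying signals in a Gaussian description \cite{moor25}. One can also recover Eq.~\eqref{eq:main} formally by inserting such errors into the asymptotic relation between mutual information and Fisher information \cite{clar94,brun98}. This leaves the main point open: the variance of a time average bounds its information only from below, since its fine structure might still reveal the number of jumps.

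Here we prove the formula for all signal densities and all bounded continuous asymmetry parameters. The slope of the log-likelihood consists of two essentially uncorrelated parts. Time averaging keeps the first, and the inequality of arithmetic and geometric means shows that it erases the second. Two classical entropy inequalities then convert variances into information. These inequalities and the basic rules for entropy \cite{cove06} are the only information theory that we import. Their use for bounding mutual information is well known \cite{efro79,brun98,wei16,aras19}, as is the observation that the two bounds meet in regular problems \cite{gore24}.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the result and derives it from three estimates. Section \ref{sec:LNA} treats the linear noise approximation, and Sec.~\ref{sec:conclusion} concludes. Appendix \ref{sec:entropy} states the entropy inequalities, and Appendix \ref{sec:path} proves the three estimates. Appendix \ref{sec:robust} passes from smooth to arbitrary densities. Appendix \ref{sec:weak} is needed only for Sec.~\ref{sec:LNA}.

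\section{Model}
\label{sec:model}
We use the model of Ref.~\cite{hart16}. A signal $x$ is drawn from a density $P(x)$ on the real line. Given $x$, each of $N$ sensors jumps independently from state $y=0$ to state $y=1$ with rate $a(x)>0$, and back with rate $b(x)>0$. The initial states are independent of $x$. Local detailed balance and the asymmetry parameter read
\begin{equation}
\ln\frac{a(x)}{b(x)}=\varDelta F_0+x,\qquad \alpha(x)\equiv-\del_x\ln b(x).
\label{eq:LDB}
\end{equation}
Throughout, $\alpha$ is bounded and continuous, and $\beta\equiv1-2\alpha$. This covers every constant $\alpha$, in particular the receptor ($\alpha=0$), and also fermionic rates, for which $\alpha=a/(a+b)$.

Let $\Gamma$ be the trajectory of the array up to time $t$. Summed over the sensors, let $n_{01},n_{10}$ be the numbers of jumps and $\tau_0,\tau_1$ the occupation times. Then $\tau_0+\tau_1=Nt$ and $|n_{01}-n_{10}|\le N$. Up to a factor independent of $x$, the path weight is
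\begin{equation}
P(\Gamma|x)\propto a^{n_{01}}b^{n_{10}}\e^{-a\tau_0-b\tau_1}.
\label{eq:path}
\end{equation}
We write $\avg{\cdots}_x$ for the average at fixed $x$, $\avg{\cdots}$ for the average over both $x$ and $\Gamma$, and $\avg{\cdots|\cdots}$ for other conditional averages.

Time averaging retains only $T\equiv(Y_0,\tau_1)$, where $Y_0$ is the initial number of occupied sensors. With $\I\equiv I[x{:}\Gamma]$ and $\tilde\I\equiv I[x{:}T]$, the loss is
\begin{equation}
L_t[P]\equiv I[x{:}\Gamma|T]=\I-\tilde\I .
\end{equation}
Both $\I$ and $\tilde\I$ are finite if $\avg{|x|}<\infty$ (Appendix \ref{sec:robust}). The conditional mutual information defines the loss even when they are not.

\section{Main results}
\label{sec:main}
\emph{Theorem.} For every $N\ge1$, every bounded continuous $\alpha$ and every probability density $P$,
\begin{equation}
\lim_{t\to\infty}L_t[P]=\int\dd x\,P(x)\,\frac12\ln(4\alpha^2-4\alpha+2).
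\label{eq:main}
\end{equation}

The argument of the logarithm is $1+\beta^2$. Appendix \ref{sec:robust} shows that $L_t[P]$ is continuous in $P$ for the $L^1$ norm, uniformly in $t$. The right hand side is continuous as well. It therefore suffices to treat the dense class of \emph{regular} densities, $P=\psi^2$ with $\psi$ smooth and compactly supported. For these, $\avg{(P'/P)^2}\le4\int\psi'^2<\infty$.

Define the imbalance $D$, the excess activity $A$ and the stationary mean number of cycles $\kappa$ by
\begin{equation}
\begin{aligned}
D&\equiv b\tau_1-a\tau_0,\qquad \kappa\equiv Nt\,ab/(a+b),\\
A&\equiv n_{01}+n_{10}-a\tau_0-b\tau_1 .
\end{aligned}
\end{equation}
For a measurement $m$, let $\rho_m\equiv\del_x\ln P(x|m)$ be the slope of the log-posterior. Differentiating \eqref{eq:path} gives
\begin{equation}
\rho_\Gamma=\frac{D+\beta A}{2}+\frac{n_{01}-n_{10}}{2}+\frac{P'}{P}.
\label{eq:score}
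\end{equation}
We treat both measurements at once by setting
\begin{equation}
\gamma\equiv\begin{cases}\beta&\text{for }m=\Gamma,\\0&\text{for }m=T,\end{cases}
\qquad J\equiv\frac{1+\gamma^2}{2}\,\kappa .
\end{equation}
Write $X\simeq Y$ if $\avg{(X-Y)^2}=o(t)$. Let $\epsilon$ stand for any random variable that is bounded uniformly in $t$ and tends to zero in probability; it may change at each occurrence. Appendix \ref{sec:path} proves the following for regular $P$.

(i) \emph{Variance.} To leading order, $D$ and $A$ are uncorrelated and have the same variance $2\kappa$. Precisely,
\begin{equation}
\bavg{(D+\gamma A)^2}_x^{1/2}=2\sqrt J+O(1)
\label{eq:variance}
\end{equation}
uniformly in $x\in\mathbb R$ and $t$. Moreover, $\epsilon D\simeq\epsilon A\simeq0$.

(ii) \emph{Slope.} Time averaging erases $A$ from \eqref{eq:score}, so that for both measurements
\begin{equation}
\rho_m\simeq(D+\gamma A)/2 .
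\label{eq:slope}
\end{equation}

(iii) \emph{Error.} There are functions $x^*$ and $\hat J>0$ of $m$ alone with $\ln(\hat J/J)=\epsilon$ and
\begin{equation}
J\cdot(x^*-x)\simeq(D+\gamma A)/2 .
\label{eq:error}
\end{equation}

The theorem follows because slope and error bound the conditional differential entropy from opposite sides (Appendix \ref{sec:entropy}):
\begin{multline}
-\frac12\ln\bavg{\rho_m^2/\hat J}\le H[x|m]+\frac12\Bavg{\ln\frac{\hat J}{2\pi\e}}\\
\le\frac12\ln\bavg{\hat J\cdot(x^*-x)^2}.
\label{eq:sandwich}
\end{multline}
On the support of $P$, the ratio $J/t$ is bounded and bounded away from zero. By (i)--(iii), both $\rho_m/\hat J^{1/2}$ and $\hat J^{1/2}(x^*-x)$ thus differ from $(D+\gamma A)/(2\sqrt J)$ by terms of vanishing mean square. The mean square of this last variable tends to 1 by \eqref{eq:variance}. Hence both outer members of \eqref{eq:sandwich} tend to zero, and
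\begin{equation}
H[x|m]=\frac12\Bavg{\ln\frac{4\pi\e}{(1+\gamma^2)\kappa}}+o(1).
\end{equation}
Therefore $L_t=H[x|T]-H[x|\Gamma]\to\frac12\avg{\ln(1+\beta^2)}$, which is \eqref{eq:main}.

The limit does not depend on $N$. It vanishes for $\alpha=1/2$ and is at most half a bit for $0\le\alpha\le1$. The assumption of a density, which the derivation in Ref.~\cite{hart16} also uses, cannot simply be dropped. A signal with finitely many values is identified by $T$ with probability tending to 1, so its loss tends to zero for every $\alpha$.

\section{Continuous approximation}
\label{sec:LNA}
Let $x$ now be Gaussian with mean zero and variance $\E^2$. Put $p\equiv a/(a+b)$, $\omega\equiv a(0)+b(0)$ and $d_0\equiv\kappa(0)/t$. The linear noise approximation of Ref.~\cite{hart16} replaces the number of occupied sensors by the solution of
\begin{equation}
\dd\tilde Y=-\omega[\tilde Y-Np(0)]\dd t+d_0x\,\dd t+\sqrt{2d_0}\,\dd W,
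\end{equation}
where the Wiener process $W$, the initial value and $x$ are independent. After subtracting the known restoring force, one observes a Brownian motion with drift $d_0x$. Its endpoint $d_0xt+\sqrt{2d_0}\,W_t$ is a sufficient statistic, so the path of $\tilde Y$ carries the information
\begin{equation}
\I^{\rm lin}=\frac12\ln\left[1+\E^2\kappa(0)/2\right].
\label{eq:Ilin}
\end{equation}
Appendix \ref{sec:weak} combines this with the theorem to give
\begin{equation}
\lim_{\E\to0}\limsup_{t\to\infty}\Big|\I-\I^{\rm lin}-\frac12\ln[1+\beta(0)^2]\Big|=0 .
\label{eq:LNA}
\end{equation}
This is a precise form of the second result of Ref.~\cite{hart16}: for weak Gaussian signals, the approximation loses as much as time averaging does.

\section{Conclusion}
\label{sec:conclusion}
The factor $4\alpha^2-4\alpha+2=1+\beta^2$ is an instance of the Pythagorean theorem. The trajectory measures the signal through $D+\beta A$ and the time average through $D$ alone, where $D$ and $A$ are asymptotically orthogonal and of equal length. Since the entropy is enclosed between two second moments, neither the jump number nor the occupation time has to be shown to be Gaussian.

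The two-state structure enters through the alternation of jumps, which balances the two counts and yields the identity \eqref{eq:ij}. Finding a substitute for this identity would be a first step toward sensors with more states.

\appendix

\section{Entropy versus slope and error}
\label{sec:entropy}
An absolutely continuous probability density $f$ on $\mathbb R$ with finite variance has an entropy $H=-\int f\ln f$ that obeys
\begin{equation}
\left[\int\frac{f'^2}{f}\,\dd x\right]^{-1}\le\frac{\e^{2H}}{2\pi\e}\le\int(x-x^*)^2f\,\dd x
\label{eq:classical}
\end{equation}
for every $x^*$. The left inequality is Stam's \cite{stam59}. The right one is the maximum entropy property of the Gaussian \cite{cove06} and needs no smoothness. Take $f=P(\cdot|m)$, multiply by $\hat J(m)$, take logarithms and average over $m$. Jensen's inequality then gives \eqref{eq:sandwich}. For constant $\hat J$, its left half is Efroimovich's inequality \cite{efro79,aras19}.

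For regular or Gaussian $P$, both posteriors are admissible. Indeed, $P(x|\Gamma)$ is continuously differentiable, and $P(x|T)$ is its average over $\Gamma$ given $T$. Since $\avg{|\rho_\Gamma|}<\infty$, Fubini's theorem shows that $P(x|T)$ is absolutely continuous, with derivative $\int P(\dd\Gamma|T)P(x|\Gamma)\rho_\Gamma$. By Bayes' rule,
\begin{equation}
\rho_T=\avg{\rho_\Gamma|x,T}.
\label{eq:projection}
\end{equation}

\section{Estimates from the path weight}
\label{sec:path}
\subsection{Variance}
Let $M_{01}\equiv n_{01}-a\tau_0$, $M_{10}\equiv n_{10}-b\tau_1$ and $\varphi(u)\equiv\e^u-1-u$. The path weight with rates $a\e^u$ and $b\e^v$ is normalized, which means
\begin{equation}
\bavg{\e^{uM_{01}+vM_{10}-\varphi(u)a\tau_0-\varphi(v)b\tau_1}}_x=1 .
\label{eq:norm}
\end{equation}
We may expand in $u$ and $v$, because the jump number is dominated by a Poisson variable. The first order shows that $M_{01}$ and $M_{10}$ have mean zero. The second order shows that they are uncorrelated, with variances $\avg{a\tau_0}_x=\avg{n_{01}}_x$ and $\avg{b\tau_1}_x=\avg{n_{10}}_x$. These two numbers differ by at most $N$. Since
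\begin{equation}
\kappa=\frac{b}{a+b}\,a\tau_0+\frac{a}{a+b}\,b\tau_1
\label{eq:between}
\end{equation}
is a weighted mean of $a\tau_0$ and $b\tau_1$, both lie within $N$ of $\kappa$. Now \eqref{eq:variance} follows from
\begin{equation*}
D+\gamma A=(1+\gamma)M_{01}-(1-\gamma)M_{10}-(n_{01}-n_{10}).
\end{equation*}

On the support of a regular $P$ the rates are bounded. Taking $(u,v)=(\pm t^{-1/2},0)$ and $(0,\pm t^{-1/2})$ in \eqref{eq:norm} gives $\avg{\e^{|M|/\sqrt t}}=O(1)$ for $M=M_{01},M_{10}$. All moments of $D/\sqrt t$ and $A/\sqrt t$ therefore stay bounded as $t\to\infty$. In particular, $\epsilon D\simeq\epsilon A\simeq0$ by the Cauchy--Schwarz inequality.

\subsection{Slope}
For $m=\Gamma$, Eq.~\eqref{eq:slope} is immediate from \eqref{eq:score}. (That decomposition is related to the split of response into entropic and frenetic parts \cite{baie09}.) For $m=T$, note that $D$ is a function of $x$ and $T$. By \eqref{eq:projection}, we only have to show that $\bar A\equiv\avg{A|x,T}\simeq0$.

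Consider first one sensor, and condition on $x$, on the end states $y_0,y_t$ and on the occupation times. If $\tau_0\tau_1>0$, the sensor makes $i+1$ stays in state 0 and $j+1$ stays in state 1, where $i,j\ge0$ and the difference $i-j=1-y_0-y_t$ is fixed. We have $n_{01}=i+y_t$ and $n_{10}=j+1-y_t$. The durations of the stays range over two simplices of volumes $\tau_0^i/i!$ and $\tau_1^j/j!$. Hence $(i,j)$ has the classical conditional weight \cite{pedl71,jack09}
\begin{equation*}
\frac{(a\tau_0)^i}{i!}\,\frac{(b\tau_1)^j}{j!},
\end{equation*}
up to normalization. Shifting both summation indices by one gives
\begin{equation}
\avg{ij\,|\,x,y_0,y_t,\tau_1}=a\tau_0\cdot b\tau_1 .
\label{eq:ij}
\end{equation}
As $|i-j|\le1$, the jump number satisfies $i+j+1\le2+2\sqrt{ij}$. By Jensen's inequality, its conditional mean is at most
\begin{equation}
2+2\sqrt{a\tau_0\cdot b\tau_1}\le2+a\tau_0+b\tau_1 .
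\end{equation}
This bound also holds if $\tau_0\tau_1=0$, when there is no jump.

Summing over the independent sensors and averaging given $(x,T)$, we get $\bar A\le2N$. But $\bar A$ has mean zero, so $\avg{|\bar A|}\le4N$. Consequently,
\begin{equation*}
\avg{\bar A^2}\le\sqrt{\avg{|\bar A|}\avg{|\bar A|^3}}\le\sqrt{4N\avg{|A|^3}}=O(t^{3/4}),
\end{equation*}
as required.

\subsection{Error}
The Berg--Purcell estimate $\hat x\equiv\ln(\tau_1/\tau_0)-\varDelta F_0$, which may be infinite, satisfies
\begin{equation}
\hat x-x=\ln(b\tau_1)-\ln(a\tau_0).
\label{eq:BP}
\end{equation}
Thus $1-\e^{-|\hat x-x|}=|D|/\max(a\tau_0,b\tau_1)$, and \eqref{eq:between} gives
\begin{equation}
r\equiv\min(1,|\hat x-x|)\le2|D|/\kappa
\label{eq:r}
\end{equation}
for all $x$ and $t$.

For regular $P$, fix a compact interval whose interior contains the support of $P$, and let $\bar x$ be its point nearest to $\hat x$. By \eqref{eq:variance} and \eqref{eq:between}, both $a\tau_0$ and $b\tau_1$ are of the form $(1+\epsilon)\kappa$. The mean value theorem applied to \eqref{eq:BP} yields
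\begin{equation}
\bar x-x=(1+\epsilon)D/\kappa ,
\end{equation}
where this $\epsilon$ is bounded because of \eqref{eq:r}. Regarding $A$ as a function of the signal at fixed trajectory, we likewise obtain
\begin{align}
A(\bar x)-A(x)&=-[(1-\alpha+\epsilon)a\tau_0-(\alpha+\epsilon)b\tau_1](\bar x-x)\nonumber\\
&=-(\beta+\epsilon)D .
\end{align}
Now make one Newton step from $\bar x$, a standard device in statistics \cite{vaar98}:
\begin{equation}
\hat J\equiv J(\bar x),\qquad x^*\equiv\bar x+\frac{\gamma(\bar x)A(\bar x)}{2\hat J}.
\end{equation}
Both are functions of $m$, since $x^*=\bar x$ for $m=T$. The function $J/t$ is continuous, positive and independent of $t$, so $\ln(\hat J/J)=\epsilon$. Finally,
\begin{equation*}
2J\cdot(x^*-x)=(1+\gamma^2)D+\gamma(A-\beta D)+\epsilon D+\epsilon A .
\end{equation*}
Since $\gamma\beta=\gamma^2$ for both measurements, this is \eqref{eq:error}.

\section{Robustness against the signal distribution}
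\label{sec:robust}
In this appendix, $P$ is any density, and $C$ denotes constants that depend only on $N$ and $\sup|\alpha|$.

\subsection{The loss is bounded}
We show that $L_t[P]\le C$ for all $P$ and $t$. To this end, we round the signal to the resolution of the sensors,
\begin{equation*}
K\equiv\lfloor\Phi(x)\rfloor,\qquad\Phi(x)\equiv\int_0^x\sqrt{1+\kappa(z)}\,\dd z .
\end{equation*}
Since $|\del_x\ln\kappa|\le C$, the slope $\Phi'\ge1$ changes by at most a factor $C$ over a unit distance. By \eqref{eq:path}, the counts $\bn\equiv(n_{01},n_{10})$ together with $T$ are sufficient for $x$. The chain rule therefore gives
\begin{equation}
L_t[P]\le I[x{:}\Gamma|K]+I[K{:}\bn|T].
\label{eq:split}
\end{equation}

The first term is at most the supremum of the relative entropies between $P(\Gamma|x)$ and $P(\Gamma|x')$ over signals with the same $K$. Such a relative entropy is minus the mean exponent in \eqref{eq:norm}, namely $\varphi(u)\avg{n_{01}}_x+\varphi(v)\avg{n_{10}}_x$. Here $|u|,|v|\le C|x-x'|\le C/\sqrt{1+\kappa}$, and both mean counts are at most $\kappa+N$. So this term is at most $C$.

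For the second term, \eqref{eq:r}, \eqref{eq:variance} and $r\le1$ give
\begin{equation}
\avg{r^2}_x\le C/(1+\kappa).
\label{eq:r2}
\end{equation}
Let $G=1$ if $r<1$, and $G=0$ otherwise. Define integers
\begin{equation*}
(U_1,U_2,U_3)\equiv
\begin{cases}
(K-\lfloor\Phi(\hat x)\rfloor,0,0)&\text{if }G=1,\\
(0,n_{01},n_{10})&\text{if }G=0 .
\end{cases}
\end{equation*}
Given $T$, they determine $K$ in the first case and $\bn$ in the second. Hence
\begin{equation*}
I[K{:}\bn|T]\le H[G]+I[K{:}\bn|T,G]\le\ln2+\sum_{l=1}^3H[U_l],
\end{equation*}
where $H$ is now the discrete entropy. By \eqref{eq:r2},
\begin{align*}
\avg{|U_1|}_x&\le1+C\sqrt{1+\kappa}\,\avg{r}_x\le C,\\
\bavg{\sqrt{U_2}}_x^2&\le\avg{1-G}_x\avg{n_{01}}_x\le\avg{r^2}_x(\kappa+N)\le C,
\end{align*}
and likewise for $U_3$. Gibbs' inequality with the weights $(1+|k|)^{-2}$, $k\in\mathbb Z$, whose sum is less than $\e$, gives
\begin{equation}
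H[U]\le1+2\bavg{\ln(1+|U|)}\le1+2\bavg{\sqrt{|U|}}
\label{eq:gibbs}
\end{equation}
for any integer variable $U$. So the second term of \eqref{eq:split} is also at most $C$.

The bound on the first term also gives $\I\le H[K]+C$. Since $\Phi$ grows at most exponentially, \eqref{eq:gibbs} shows that $\I$ is finite whenever $\avg{|x|}<\infty$.

\subsection{The loss is continuous}
Boundedness implies continuity by a mixing argument in the style of Alicki and Fannes \cite{alic04}. Let $\frac12\int|P-Q|=\eta\in(0,1)$. Then $P=(1-\eta)R+\eta R_1$, with densities $R\equiv\min(P,Q)/(1-\eta)$ and $R_1$. Let $\ell$ label the component from which $x$ is drawn. As $\ell$ and $\Gamma$ are independent given $x$, the chain rule yields
\begin{equation*}
L_t[P]=(1-\eta)L_t[R]+\eta L_t[R_1]+I[\ell{:}\Gamma|T].
\end{equation*}
The last term lies between 0 and the binary entropy $h(\eta)$. Hence $|L_t[P]-L_t[R]|\le C\eta+h(\eta)$. The same holds for $Q$, so
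\begin{equation}
\sup_t\big|L_t[P]-L_t[Q]\big|\le2C\eta+2h(\eta).
\end{equation}
This tends to zero with $\eta$, which completes the proof of the theorem.

\section{Weak Gaussian signals}
\label{sec:weak}
Let $P$ be the Gaussian of Sec.~\ref{sec:LNA}, and put $k(x)\equiv\kappa(x)/\kappa(0)$. Both $\ln k$ and $\ln p'$ are Lipschitz functions of $x$ that do not depend on $t$. This makes the averages below finite and justifies the limits by dominated convergence.

The left half of \eqref{eq:sandwich} with $\hat J=1$ gives $\I\le\frac12\ln(\E^2\avg{\rho_\Gamma^2})$. With \eqref{eq:score}, \eqref{eq:variance} and \eqref{eq:Ilin}, we find
\begin{equation}
\limsup_{t\to\infty}(\I-\I^{\rm lin})\le\frac12\ln\bavg{(1+\beta^2)k}.
\label{eq:up}
\end{equation}
For the opposite bound, $p'=p(1-p)$ implies $\tau_1/(Nt)-p=p'D/\kappa$. The right half of \eqref{eq:classical}, applied to the variable $p(x)$, thus yields
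\begin{equation*}
H[x|T]+\avg{\ln p'}=H[p|T]\le\frac12\ln\left[2\pi\e\bavg{(p'D/\kappa)^2}\right].
\end{equation*}
By \eqref{eq:variance}, $\kappa(0)\avg{(p'D/\kappa)^2}\to2\avg{p'^2/k}$. Using $\I=\tilde\I+L_t$ and the theorem, we obtain
\begin{multline}
\liminf_{t\to\infty}(\I-\I^{\rm lin})\ge\frac12\bavg{\ln(1+\beta^2)}\\
+\avg{\ln p'}-\frac12\ln\bavg{p'^2/k}.
\label{eq:low}
\end{multline}
As $\E\to0$, the right hand sides of \eqref{eq:up} and \eqref{eq:low} both tend to $\frac12\ln[1+\beta(0)^2]$. This proves \eqref{eq:LNA}.

\begin{thebibliography}{99}
\bibitem{berg77} H.~C. Berg and E.~M. Purcell, Biophys. J. \textbf{20}, 193 (1977).
\bibitem{endr09} R.~G. Endres and N.~S. Wingreen, Phys. Rev. Lett. \textbf{103}, 158101 (2009).
\bibitem{hart16} D. Hartich and U. Seifert, Phys. Rev. E \textbf{94}, 042416 (2016), arXiv:1605.03916.
\bibitem{harv20} S.~E. Harvey, S. Lahiri, and S. Ganguli, \emph{Universal energy-accuracy tradeoffs in nonequilibrium cellular sensing}, arXiv:2002.10567.
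\bibitem{moor25} A.-L. Moor, A. Tjalma, M. Reinhardt, P.~R. ten Wolde, and C. Zechner, \emph{State- versus reaction-based information processing in biochemical networks}, arXiv:2505.13373.
\bibitem{clar94} B.~S. Clarke and A.~R. Barron, J. Stat. Plan. Inference \textbf{41}, 37 (1994).
\bibitem{brun98} N. Brunel and J.-P. Nadal, Neural Comput. \textbf{10}, 1731 (1998).
\bibitem{cove06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, NJ, 2006).
\bibitem{efro79} S.~Y. Efroimovich, Probl. Peredachi Inf. \textbf{15}(3), 24 (1979).
\bibitem{wei16} X.-X. Wei and A.~A. Stocker, Neural Comput. \textbf{28}, 305 (2016).
\bibitem{aras19} E. Aras, K.-Y. Lee, A. Pananjady, and T.~A. Courtade, \emph{A family of Bayesian Cram\'er-Rao bounds, and consequences for log-concave priors}, arXiv:1902.08582.
\bibitem{gore24} W. G\'orecki, X. Lu, C. Macchiavello, and L. Maccone, \emph{Mutual information bounded by Fisher information}, arXiv:2403.10248.
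\bibitem{stam59} A.~J. Stam, Inf. Control \textbf{2}, 101 (1959).
\bibitem{baie09} M. Baiesi, C. Maes, and B. Wynants, Phys. Rev. Lett. \textbf{103}, 010602 (2009).
\bibitem{pedl71} P.~J. Pedler, J. Appl. Probab. \textbf{8}, 381 (1971).
\bibitem{jack09} A.~D. Jackson and S. Pigolotti, \emph{Statistics of trajectories in two-state master equations}, arXiv:0812.0498.
\bibitem{vaar98} A.~W. van der Vaart, \emph{Asymptotic Statistics} (Cambridge University Press, Cambridge, 1998), Sec.~5.7.
\bibitem{alic04} R. Alicki and M. Fannes, J. Phys. A \textbf{37}, L55 (2004).
\end{thebibliography}

\end{document}
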